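\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}

\begin{document}
\title{\textbf{Deterministic Sub-sampled Second-Order Methods with Near-Optimal Evaluation Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many component gradients and Hessians a deterministic method needs to minimize an average of $d$ functions whose values can be evaluated exactly. Suppose that the components are convex with $L_H$-Lipschitz Hessians. Let $\kappa=L_HR^3/\varepsilon$, where $R$ bounds the distance to a solution and $\varepsilon$ is the target accuracy. If one Hessian costs as much as $\nu\geq\sqrt d$ gradients, we prove that the optimal derivative cost is $\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7}$, up to logarithmic factors. At high accuracy this saves a factor $d^{3/7}$ over every full-sample method. If gradients and Hessians have the same price, our method uses $\tO(d+d^{3/4}\kappa^{1/4}+d^{9/14}\kappa^{2/7})$ of them. This improves on $d+d^{5/7}\kappa^{2/7}$, the near-optimal count for randomized methods without separate access to function values. We also show that, for general nonconvex components, deterministic sub-sampling saves at most a constant factor.
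\end{abstract}

\section{Introduction}\label{sec:1}

\noindent\textbf{Motivation and Contributions.} This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x)
\end{equation}
with a large number $d$ of smooth components. Gon\c calves and Grapiglia \cite{GG} proposed trust-region methods for \eqref{prob} that evaluate $f$ exactly and compute derivatives on samples chosen without randomness. Their guarantees count iterations. They do not imply a saving in derivatives, because the prescribed samples contain almost all indices when the radius is small. Savings do appear in their experiments, where the sample is selected by sorting the values $f_i(x_k)$. This suggests the following question.
\begin{quote}
\emph{If the values $f_1(x),\dots,f_d(x)$ are available, how many component gradients and Hessians does a deterministic method need?}
\end{quote}

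Without these values, the known answers are negative. Deterministic methods gain at most a constant factor over full samples, both for smooth convex problems with first-order oracles \cite{WS} and for nonconvex problems with oracles of any order \cite{EKZ}. For general nonconvex components, function values do not change this conclusion (Theorem~\ref{thm:nonconvex}).

We therefore consider convex components with $L_H$-Lipschitz Hessians, and we set $\kappa=L_HR^3/\varepsilon$. With full samples, $\tO(d\kappa^{2/7})$ component derivatives suffice \cite{MS}, and the exponent $2/7$ is optimal \cite{ASS}. For randomized methods, Zhang et al.\ \cite{ZCLZ} recently identified $d+d^{5/7}\kappa^{2/7}$ as the near-optimal count. Their lower bound applies to zero-respecting methods that see one component per call.

Our main results are an upper and a lower bound on the number $G$ of component gradients and the number $H$ of component Hessians. For every integer $k\geq1$, we give a deterministic method that finds an $\varepsilon$-minimizer with
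\begin{equation}\label{eq:upper}
H=\tO(dk),\qquad G=\tO\left(dk+d^{3/4}\kappa^{1/4}k^{1/8}+d^{1/2}\kappa^{1/3}k^{-1/6}\right).
\end{equation}
Conversely, whatever its budget of function values, every deterministic method must have
\begin{equation}\label{eq:lower}
H\geq d\qquad\text{and}\qquad (G+H)^6H=\Omega(d^4\kappa^2).
\end{equation}
These bounds have three consequences.
\begin{enumerate}
\item If a Hessian costs $\nu\geq\sqrt d$ gradients, then the least possible cost $G+\nu H$ is
\[
\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7},
\]
up to logarithmic factors. With the usual price $\nu=n$ \cite{DCJ}, the condition reads $n\geq\sqrt d$. The lower bound, as is customary, concerns guarantees that hold in all dimensions for a given $\nu$.
\item If $\nu=1$, then $\tO(d+d^{3/4}\kappa^{1/4}+d^{9/14}\kappa^{2/7})$ derivatives suffice. This is polynomially smaller than $d+d^{5/7}\kappa^{2/7}$ throughout the range $\kappa\gg d$. In this sense, exact function values are a stronger aid to sub-sampling than randomness.
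\item For a single function, the optimal cost is $\nu+\nu^{1/7}\kappa^{2/7}$, up to logarithmic factors. The smallest earlier exponent of $\nu$ that we know of is $13/21$ \cite{CLLZ}. Related trade-offs for finding stationary points are studied in \cite{ABSZ,Wu}.
\end{enumerate}
Function evaluations are counted separately in these statements. Our method evaluates all $d$ components at a number of points that obeys the bound on $G$ in \eqref{eq:upper}. Hence items 1 and 2 are savings in derivatives, whereas item 3 holds even if values are charged like gradients. For $\nu<\sqrt d$ our bounds do not match.

The method rests on three ideas. First, one Hessian of a convex function yields a quadratic lower bound that remains valid where the Taylor model is no longer accurate (Lemma~\ref{lem:growth}). This supplies a preconditioner. Second, averaging a component over logarithmically many points of a ray produces a function whose curvature is controlled by its own value (Lemma~\ref{lem:radial}). Function values then tell us which component to differentiate. Third, the minimizer of the averaged problem yields a point at which the construction can be repeated (Theorem~\ref{thm:stage}).

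The remaining tools are known. Our inner loop is a dual coordinate ascent \cite{SZ}, with indices selected by componentwise gaps as in \cite{DPJ}. It is accelerated by proximal point steps \cite{Guler,LMH}. Hessians are reused as in \cite{DCJ,CLLZ}. Summing inner costs along a prescribed proximal schedule follows \cite{KG}.

\medskip
\noindent\textbf{Contents.} Section~\ref{sec:2} contains the assumptions and four lemmas. Section~\ref{sec:3} shows how to halve an optimality gap with one Hessian per component. Section~\ref{sec:4} gives the complete method and proves \eqref{eq:upper}. The lower bounds are in Section~\ref{sec:5}, and Section~\ref{sec:6} lists what remains open.

\medskip
\noindent\textbf{Notation.} Vector norms are Euclidean and matrix norms are spectral. We write $\N=\{1,\dots,d\}$. For a family indexed by $i\in\N$, dropping the index denotes the average. The constants in $\cO$ and $\Omega$ are absolute, and $\tO$ also hides a fixed power of $\log(2+dk+\kappa)$.

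\section{Assumptions and Auxiliary Results}\label{sec:2}

Except in Theorem~\ref{thm:nonconvex}, we assume the following.
\begin{itemize}
\item[\textbf{(A1)}] Each $f_i$ is convex and twice continuously differentiable, and $\nabla^2f_i$ is $L_H$-Lipschitz continuous.
\item[\textbf{(A2)}] The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\leq R$.
\end{itemize}
The constants $L_H,R>0$ are known. No bound on $\|\nabla^2f_i\|$ is assumed. The goal is an \emph{$\varepsilon$-minimizer}, that is, a point $x$ with $f(x)-f(x^*)\leq\varepsilon$. A \emph{value call} returns $(f_1(x),\dots,f_d(x))$. A \emph{gradient call} returns one vector $\nabla f_i(x)$, and a \emph{Hessian call} returns one matrix $\nabla^2f_i(x)$. Computations with explicitly known functions are exact and are not counted.

Recall from \cite{NP} that, if $\nabla^2P$ is $L_H$-Lipschitz and $A=\nabla^2P(x)$, then
\begin{equation}\label{eq:taylor}
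\begin{aligned}
\|\nabla P(x+h)-\nabla P(x)-Ah\|&\leq\tfrac{L_H}2\|h\|^2,\\
\left|P(x+h)-P(x)-\ip{\nabla P(x)}h-\tfrac12\ip{Ah}h\right|&\leq\tfrac{L_H}6\|h\|^3.
\end{aligned}
\end{equation}
For convex functions there is also a lower bound with no error term.

\begin{lemma}\label{lem:growth}
Let $P$ be convex with $L_H$-Lipschitz Hessian, and let $A=\nabla^2P(x)$. If $\tau>0$ and $\tau\geq2L_H\|h\|$, then
\[
P(x+h)\geq P(x)+\ip{\nabla P(x)}h+\tfrac12\ip{A^2(A+\tau I)^{-1}h}h.
\]
\end{lemma}
\begin{proof}
Put $\phi(h)=P(x+h)-P(x)-\ip{\nabla P(x)}h$ and $w=(A+\tau I)^{-1}Ah$. Since $A\succeq0$, both $\|w\|$ and $\|h-w\|$ are at most $\|h\|$. Convexity and \eqref{eq:taylor} give
\begin{align*}
\phi(h)&\geq\phi(w)+\ip{\nabla\phi(w)}{h-w}\\
&\geq\tfrac12\ip{Aw}w+\ip{Aw}{h-w}-\tfrac23L_H\|h\|\|w\|^2
\geq\ip{Ah}w-\tfrac12\ip{(A+\tau I)w}w.
\end{align*}
The last expression equals $\frac12\ip{A^2(A+\tau I)^{-1}h}h$.
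\end{proof}

We next define the averaging along rays. Given $M\geq1$, set
\begin{equation}\label{eq:par}
J=\lceil\log_2(3M)\rceil,\quad \delta=\frac1{16J},\quad L=\frac{2M^2}{\delta^2},\quad s_j=(1-\delta)^j,\quad \omega_j=\frac{2^j}{2^{J+1}-1}
\end{equation}
for $j=0,\dots,J$. Then $\sum_j\omega_j=1$, $\omega_J>1/2$ and $s_j\geq15/16$. The \emph{radial average} of a function $\phi$ is
\[g(v)=\sum_{j=0}^J\omega_j\phi(s_jv).
\]

\begin{lemma}\label{lem:radial}
Let $\phi\geq0$ be convex with $M^3$-Lipschitz Hessian, $\phi(0)=0$ and $\nabla^2\phi(0)\preceq M^2I$. Let $g$ be its radial average, and let $\|v\|\leq2$.
\begin{itemize}
\item[(a)] If $L\|w\|^2\leq1$, then $g(v+w)-g(v)-\ip{\nabla g(v)}w\leq2L(1+g(v))\|w\|^2$.
\item[(b)] Let $\ell\leq g$ be affine, and put $e=g(v)-\ell(v)$ and $b=1+g(v)+e$. Then
\[
\|\nabla g(v)-\nabla\ell\|^2\leq9Leb.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We first bound the curvature of $g$. Let $u\in\R^n$, $p=(1-\delta)u$ and $\|w\|=1/M$. Since $\nabla\phi(0)=0$, convexity and \eqref{eq:taylor} yield
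\[
\phi(p\pm w)\leq(1-\delta)\phi(u)+\delta\phi(\pm w/\delta)\leq\phi(u)+\frac1{2\delta}+\frac1{6\delta^2}.
\]
Applying \eqref{eq:taylor} at $p$ and using $\phi(p)\geq0$, we get
\[
\ip{\nabla^2\phi(p)w}w\leq\phi(p+w)+\phi(p-w)+\tfrac13\leq2\phi(u)+\delta^{-2}.
\]
Hence $\|\nabla^2\phi(s_ju)\|\leq M^2\left(2\phi(s_{j-1}u)+\delta^{-2}\right)$ for $j\geq1$. For $j=0$ we use $\|\nabla^2\phi(u)\|\leq M^2(1+M\|u\|)$. Since $\omega_j=2\omega_{j-1}$ and $3M\omega_0\leq1$, summation gives
\begin{equation}\label{eq:curv}
\|\nabla^2g(u)\|\leq M^2\left(4g(u)+\delta^{-2}+1\right)\leq L(1+g(u))\qquad\text{if }\|u\|\leq3.
\end{equation}

(a) Let $\pi(t)=2+g(v+tw)+g(v-tw)$. On $[0,1]$ this function is nondecreasing, $\pi'(0)=0$, and $\pi''\leq L\|w\|^2\pi$ by \eqref{eq:curv}. Thus $\pi(1)-\pi(0)\leq\frac12L\|w\|^2\pi(1)$. It follows that $\pi(1)\leq2\pi(0)$, and then that
\[
g(v+w)+g(v-w)-2g(v)\leq L\|w\|^2\pi(0)=2L(1+g(v))\|w\|^2.
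\]
Now use $g(v-w)\geq g(v)-\ip{\nabla g(v)}w$.

(b) Put $q=\nabla g(v)-\nabla\ell$. If $e=0$, then $v$ minimizes $g-\ell$, so $q=0$. We may therefore assume that $e>0$ and $q\neq0$. Apply (a) with $w=-tq/\|q\|$ and $t=\sqrt{e/(Lb)}$. This gives
\[
0\leq(g-\ell)(v+w)\leq e-t\|q\|+2Lbt^2=3e-t\|q\|,
\]
which is the claim.
\end{proof}

The last two lemmas are standard in substance. We prove the versions that we need. Define the cubic Newton step \cite{NP} by $T_P(x)=x+h$, where $h$ minimizes
\[
\ip{\nabla P(x)}h+\tfrac12\ip{\nabla^2P(x)h}h+\tfrac{L_H}6\|h\|^3.
\]

\begin{lemma}\label{lem:cubic}
If $P$ is convex with $L_H$-Lipschitz Hessian and $\bar x$ minimizes $P$, then
\[
\|T_P(x)-x\|\leq2\|x-\bar x\|\qquad\text{and}\qquad\|\nabla P(T_P(x))\|\leq4L_H\|x-\bar x\|^2.
\]
\end{lemma}
\begin{proof}
Let $A=\nabla^2P(x)$ and $\bar h=\bar x-x$. We have $\nabla P(x)+Ah=-\frac{L_H}2\|h\|h$ and $\|\nabla P(x)+A\bar h\|\leq\frac{L_H}2\|\bar h\|^2$. Therefore $\ip{A(h-\bar h)}{h-\bar h}\geq0$ implies
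\[
\|h\|^2(\|h\|-\|\bar h\|)\leq\|\bar h\|^2(\|h\|+\|\bar h\|).
\]
This is impossible if $\|h\|>2\|\bar h\|$. Finally, \eqref{eq:taylor} gives $\|\nabla P(x+h)\|\leq L_H\|h\|^2$.
\end{proof}

\begin{lemma}\label{lem:app}
Let $F:\R^n\to\R\cup\{+\infty\}$ be closed and convex, with minimizer $u^*$ and minimum $F^*$. Suppose that $\lambda,\varrho>0$, integers $1\leq t_0\leq k$ and a point $u_0\in\operatorname{dom}F$ satisfy
\[
\|u_0-u^*\|\leq\varrho,\qquad(t_0^2-1)(F(u_0)-F^*)\leq\lambda\varrho^2.
\]
Set $y_{t_0-1}=z_{t_0-1}=u_0$ and $\xi=\lambda\varrho^2/(8k^4)$. For $t=t_0,\dots,k$, let $\alpha_t=2/(t+1)$ and generate $c_t,y_t,z_t$ so that
\begin{equation}\label{eq:app}
\begin{gathered}
c_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\qquad Q_t=F+\tfrac\lambda2\|\cdot-c_t\|^2,\\
Q_t(y_t)\leq\min Q_t+\xi,\qquad z_t=z_{t-1}+(y_t-c_t)/\alpha_t.
\end{gathered}
\end{equation}
Then both $\min Q_t-F^*$ and $F(y_t)-F^*$ are at most $12\lambda\varrho^2/(t+1)^2$, and
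\[
\sum_{t=t_0}^k(t+1)^2\|y_t-c_t\|^2\leq24\varrho^2.
\]
The bound on $\min Q_t$ uses only the iterations before $t$.
\end{lemma}
\begin{proof}
Define $W_{t_0-1}=\frac34\lambda\varrho^2$, $\Sigma_{t_0-1}=0$ and, for $t\geq t_0$,
\[
\Sigma_t=\frac\lambda2\sum_{j=t_0}^t\frac{\|y_j-c_j\|^2}{\alpha_j^2},\qquad
W_t=\frac{F(y_t)-F^*}{\alpha_t^2}+\frac\lambda2\|z_t-u^*\|^2+\Sigma_t.
\]
The point $u=(1-\alpha_t)y_{t-1}+\alpha_tu^*$ satisfies $u-c_t=\alpha_t(u^*-z_{t-1})$ and $u-y_t=\alpha_t(u^*-z_t)$. Since $(1-\alpha_t)/\alpha_t^2=(t^2-1)/4$, convexity gives
\begin{equation}\label{eq:Qu}
\alpha_t^{-2}(Q_t(u)-F^*)+\Sigma_{t-1}\leq W_{t-1}.
\end{equation}
Let $\sigma=1/(k+1)$. Comparing $y_t$ with $(1-\sigma)y_t+\sigma u$ and using strong convexity, we obtain
\[
Q_t(y_t)+(1-\sigma)\tfrac\lambda2\|u-y_t\|^2\leq Q_t(u)+\xi/\sigma.
\]
Together with \eqref{eq:Qu}, this shows that
\[
(1-\sigma)W_t\leq W_{t-1}+\frac{\xi}{\sigma\alpha_t^2}\leq W_{t-1}+\frac{\lambda\varrho^2}{4k}.
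\]
Hence $W_t\leq(1+1/k)^k\lambda\varrho^2\leq3\lambda\varrho^2$. All the claims follow from this bound and \eqref{eq:Qu}.
\end{proof}

\section{Method for Halving the Gap with One Hessian per Component}\label{sec:3}

In this section, $P$ is the average of functions $P_1,\dots,P_d$ satisfying \textbf{(A1)}, and $\bar x$ is a fixed minimizer of $P$. We measure progress by
\[
\Gamma(x)=\ip{\nabla P(x)}{x-\bar x}\geq0.
\]
This quantity bounds $P(x)-P(\bar x)$. It also bounds the error at $\bar x$ of the linearization of $P$ at $x$, which is what Lemma~\ref{lem:growth} requires.

\begin{mdframed}
\noindent\textbf{Algorithm 1:} Sub-sampled Gap-Halving Method
\step{0} Given a closed convex set $X$, a point $x\in X$ and $E,r>0$, put
\[
\chi=(L_Hr^3/E)^{1/3},\qquad M^2=d+\sqrt{2d\chi^3}+\chi^2.
\]
Define the parameters \eqref{eq:par}, and set $\Lambda=9L/d$, $y=0$ and $\eta=1$.
\step{1} For all $i\in\N$, compute $P_i(x)$, $\nabla P_i(x)$ and $A_i=\nabla^2P_i(x)$. Define
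\begin{gather*}
S_i=A_i^2(A_i+2L_HrI)^{-1},\qquad B=r^{-2}I+E^{-1}S,\qquad x(v)=x+B^{-1/2}v,\\
a=E^{-1}B^{-1/2}\nabla P(x),\qquad
\phi_i(v)=\frac{P_i(x(v))-P_i(x)-\ip{\nabla P_i(x)}{x(v)-x}}E.
\end{gather*}
Let $g_i$ be the radial average of $\phi_i$, and define
\begin{gather*}
\psi(v)=\sum_{j=0}^J\omega_js_j\ip av+\frac{\|v\|^2}{32},\qquad\Phi=\psi+g,\\
\C=\{v:\ \|v\|\leq2,\ \ip av\geq-1,\ x(v)\in X\}.
\end{gather*}
\step{2} Apply \eqref{eq:app} to $\Phi$ restricted to $\C$, with
\[
u_0=y,\quad\lambda=\Lambda,\quad\varrho^2=32\eta,\quad t_0=\lceil\sqrt\Lambda\rceil,\quad k=\lceil28\sqrt\Lambda\rceil.
\]
Compute each $y_t$ by the following loop.
\step{2.1} Initialize the affine functions $\ell_i=0$, $i\in\N$.
\step{2.2} Let $v$ minimize $\psi+\ell+\frac\Lambda2\|\cdot-c_t\|^2$ over $\C$. Using value calls, compute
\[
e_i=g_i(v)-\ell_i(v),\qquad b_i=1+g_i(v)+e_i,\qquad i\in\N.
\]
If $e\leq\xi$, set $y_t=v$ and leave the loop.
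\step{2.3} Choose the first index $i$ that maximizes $e_i/b_i$. Compute $\nabla g_i(v)$, set
\[
\ell_i:=\left(1-\frac1{b_i}\right)\ell_i+\frac1{b_i}\Big(g_i(v)+\ip{\nabla g_i(v)}{\,\cdot-v}\Big),
\]
and go to Step 2.2.
\step{3} Set $y:=y_k$ and $\eta:=\eta/2$. If $\eta>10^{-6}/L$, go to Step 2. Otherwise return $x^+=x(s_Jy)$.
\end{mdframed}

\begin{remark}
(i) Hessians are evaluated only in Step 1. Step 2.2 makes $J+1$ value calls, and Step 2.3 makes $J+1$ gradient calls to a single component.
(ii) The rule in Step 2.3 resembles the sorting rule of \cite{GG}. However, it ranks the components by the relative errors of their stored models, rather than by their values.
(iii) The set $\C$ is compact and convex, and it contains $0$. In particular, $x^+\in X$.
\end{remark}

We first verify that the change of variables makes Lemma~\ref{lem:radial} applicable.

\begin{lemma}\label{lem:scale}
Every $\phi_i$ satisfies the hypotheses of Lemma~\ref{lem:radial}.
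\end{lemma}
\begin{proof}
Clearly $\phi_i$ is convex, $\phi_i\geq0$ and $\phi_i(0)=0$. Since $\|B^{-1/2}\|\leq r$, its Hessian is Lipschitz with constant $L_Hr^3/E=\chi^3\leq M^3$.

Let $\tau=2L_Hr$. For $t\geq0$ and $\sigma>0$, the cases $t\leq\sigma$ and $t>\sigma$ show that
\[
t\leq\sigma+\left(1+\frac\tau\sigma\right)\frac{t^2}{t+\tau}.
\]
Apply this to the eigenvalues of $A_i$, with $\sigma=\sqrt{2d\chi^3}\,E/r^2$. Then $d\tau/\sigma=\sqrt{2d\chi^3}$. Since $S_i\preceq dS$, we obtain
\[
A_i\preceq\sigma I+(1+\tau/\sigma)\,dS\preceq\left(d+\sqrt{2d\chi^3}\right)EB.
\]
Thus $\nabla^2\phi_i(0)=E^{-1}B^{-1/2}A_iB^{-1/2}\preceq M^2I$.
\end{proof}

The next lemma bounds the length of the inner loop. It assumes nothing about the location of $\bar x$.

\begin{lemma}\label{lem:inner}
Each run of the loop in Steps 2.1--2.3 stops after $\cO(d\log L)$ updates. Moreover, $y\in\C$ and $\Phi(y)-\min_\C\Phi\leq\eta$ after each execution of Step 3.
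\end{lemma}
\begin{proof}
On $\C$ we have $\psi\geq-1$ and $g\geq0$, while $\Phi(0)=0$. Therefore $\Phi^*:=\min_\C\Phi\in[-1,0]$, and $\Phi(y)-\Phi^*\leq\eta$ holds initially.

Suppose that this inequality holds at the start of Step 2. Since $\Phi$ is $\frac1{16}$-strongly convex and $\Lambda\geq1$, the hypotheses of Lemma~\ref{lem:app} are satisfied. Whenever the loop is entered, that lemma gives
\[
Q^*:=\min Q_t\leq\Phi^*+\frac{384\Lambda\eta}{(t+1)^2}\leq384.
\]
Each update in Step 2.3 is a convex combination of affine minorants of $g_i$, so $\ell_i\leq g_i$ throughout.

Let $D$ be the optimal value of the problem in Step 2.2. Then
\begin{equation}\label{eq:gap}
D\leq Q^*\leq Q_t(v)=D+e,\qquad\ell(v)\leq D-\psi(v)\leq385.
\end{equation}
In particular, the stopping test ensures the accuracy required in \eqref{eq:app}.

An update adds to $\ell$ an affine function $u$ with $u(v)=e_i/(db_i)$. By Lemma~\ref{lem:radial}(b), its slope satisfies $\|\nabla u\|^2\leq9Le_i/(d^2b_i)$. The objective in Step 2.2 is $\Lambda$-strongly convex, so its new optimal value $D^+$ satisfies
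\[
D^+-D\geq u(v)-\frac{\|\nabla u\|^2}{2\Lambda}\geq\frac{e_i}{2db_i}\geq\frac e{2db}\geq\frac e{2d(386+2e)}.
\]
Here we used the choice of $i$ and the identity $b=1+\ell(v)+2e$.

Initially $D\geq-1$, so $Q^*-D\leq385$ at all times. Also $\xi\leq1$. At every update, \eqref{eq:gap} and the stopping test give $e\geq\max\{Q^*-D,\xi\}$. Consequently,
\[
D^+-D\geq\frac{\max\{Q^*-D,\xi\}}{2312\,d}.
\]
The gap $Q^*-D$ falls below $\xi$ within $\cO(d\log(2/\xi))$ updates, and at most $2312d$ updates can follow. Since $\xi=4\Lambda\eta/k^4$ and $\eta\geq10^{-6}/L$, we have $\log(2/\xi)=\cO(\log L)$.

Finally, Lemma~\ref{lem:app} gives $\Phi(y_k)-\Phi^*\leq384\eta/28^2\leq\eta/2$. This completes the induction.
\end{proof}

\begin{theorem}\label{thm:stage}
For every input, Algorithm 1 makes $d$ Hessian calls and
\begin{equation}\label{eq:stagecost}
\cO\left(\left(d+(d\chi)^{3/4}+\sqrt d\,\chi\right)\log^4(2+d+\chi)\right)
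\end{equation}
gradient and value calls. If $\bar x\in X$, $\|x-\bar x\|\leq r$ and $\Gamma(x)\leq E$, then $\Gamma(x^+)\leq E/2$.
\end{theorem}
\begin{proof}
Step 2 is executed $\cO(\log L)$ times, with $k=\cO(MJ/\sqrt d)$. Both $J$ and $\log L$ are $\cO(\log2M)$. By Lemma~\ref{lem:inner}, the number of gradient and value calls is $\cO(\sqrt dM\log^4(2M))$, which gives \eqref{eq:stagecost}.

For the second claim, define
\[
F(v)=\ip av+\phi(v)=\frac{P(x(v))-P(x)}E,\qquad\bar v=B^{1/2}(\bar x-x).
\]
Then $\bar v$ minimizes $F$, and $\ip a{\bar v}=-\Gamma(x)/E\geq-1$. Since $F(\bar v)\leq0$ and $\phi\geq0$, we get $\phi(\bar v)\leq1$ and $F(\bar v)\geq-1$. Applying Lemma~\ref{lem:growth} to each $P_i$ and averaging yields
\[
\|\bar v\|^2=\frac{\|\bar x-x\|^2}{r^2}+\frac{\ip{S(\bar x-x)}{\bar x-x}}E\leq1+2\phi(\bar v)\leq3.
\]
Hence $\bar v\in\C$.

Consider the final point $y$. It satisfies $g(y)=\Phi(y)-\psi(y)\leq2$. Let $\sigma=1/(3584L)$ and $w=\sigma(\bar v-y)$, so that $y+w\in\C$ and $\|w\|\leq4\sigma$. By Lemma~\ref{lem:inner} and the average over $i$ of Lemma~\ref{lem:radial}(a),
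\[
-10^{-6}/L\leq\Phi(y+w)-\Phi(y)\leq\ip{\nabla\Phi(y)}w+7L\|w\|^2.
\]
Dividing by $\sigma$ gives $\ip{\nabla\Phi(y)}{y-\bar v}\leq3584\cdot10^{-6}+1/32\leq1/16$. Since $\Phi(v)=\sum_j\omega_jF(s_jv)+\|v\|^2/32$, it follows that
\begin{equation}\label{eq:mix}
\sum_{j=0}^J\omega_j\ip{\nabla F(s_jy)}{s_jy-s_j\bar v}\leq\frac1{16}-\frac{\ip y{y-\bar v}}{16}\leq\frac1{16}+\frac{\|\bar v\|^2}{64}\leq\frac18.
\end{equation}

Put $\gamma(p)=\ip{\nabla F(p)}{p-\bar v}=\Gamma(x(p))/E\geq0$. For every $p$, convexity gives $\ip{\nabla F(p)}p\geq F(p)-F(0)\geq-1$. Therefore
\[
\ip{\nabla F(p)}{p-s_j\bar v}=s_j\gamma(p)+(1-s_j)\ip{\nabla F(p)}p\geq s_j\gamma(p)-\frac1{16}.
\]
Insert this in \eqref{eq:mix} and discard the nonnegative terms $\omega_js_j\gamma(s_jy)$ with $j<J$. We obtain $\omega_Js_J\gamma(s_Jy)\leq3/16$. As $\omega_Js_J\geq15/32$, we conclude that $\Gamma(x^+)\leq2E/5$.
\end{proof}

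\section{Method for Computing Approximate Minimizers}\label{sec:4}

We now apply \eqref{eq:app} to $f$ and solve the proximal subproblems with Algorithm 1. The cost of a subproblem depends on the length of the proximal step. This length is unknown, so we estimate it by doubling.

\begin{mdframed}
\noindent\textbf{Algorithm 2:} Accelerated Sub-sampled Second-Order Method
\step{0} Given $x_0$, $R$, $\varepsilon$ and an integer $k\geq1$, set
\[
\lambda=\frac{\varepsilon k^2}{12R^2},\qquad\zeta=\frac{\lambda R}{2k^2},\qquad y_0=z_0=x_0,\qquad t=1.
\]
\step{1} Define $\alpha_t$ and $c_t$ as in \eqref{eq:app}. Let $P_i=f_i+\frac\lambda2\|\cdot-c_t\|^2$ and $\Delta=R/k^2$.
\step{1.1} Set $X=\{u:\|u-c_t\|\leq2\Delta\}$, $x=T_P(c_t)$ and $E=12L_H\Delta^3$. If $x\notin X$, double $\Delta$ and repeat this step.
\step{1.2} While $4L_HE>\lambda\zeta$, replace $x$ by the output of Algorithm 1 with inputs $X$, $x$, $E$ and $r=\min\{3\Delta,\sqrt{E/\lambda}\}$, and then halve $E$.
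\step{1.3} Set $y_t=T_P(x)$. If $\|\nabla P(y_t)\|>\zeta$, double $\Delta$ and go to Step 1.1.
\step{2} Set $z_t=z_{t-1}+(y_t-c_t)/\alpha_t$. If $t=k$, return $y_k$. Otherwise increase $t$ by one and go to Step 1.
\end{mdframed}

Let $\Delta_t$ be the last radius tried at iteration $t$. The next lemma shows that these radii are small on average.

\begin{lemma}\label{lem:radii}
Under \textbf{(A1)} and \textbf{(A2)}, Algorithm 2 terminates with $f(y_k)-f(x^*)\leq\varepsilon$, and
\[
\sum_{t=1}^kt^2\Delta_t^2\leq194R^2.
\]
\end{lemma}
\begin{proof}
Fix $t$, let $\bar x$ minimize $P$, and suppose that $\Delta\geq\|c_t-\bar x\|$. By Lemma~\ref{lem:cubic}, the point $x$ in Step 1.1 lies in $X$ and satisfies
\[
\Gamma(x)\leq4L_H\Delta^2\cdot3\Delta=E.
\]
Every $x\in X$ is within distance $3\Delta$ of $\bar x$. Strong convexity also gives $\lambda\|x-\bar x\|^2\leq\Gamma(x)$. Thus Theorem~\ref{thm:stage} applies at each call in Step 1.2 and preserves the inequality $\Gamma(x)\leq E$. In Step 1.3, Lemma~\ref{lem:cubic} then gives $\|\nabla P(y_t)\|\leq4L_HE/\lambda\leq\zeta$. So this radius is accepted, and Step 1 terminates.

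Whichever radius is accepted, strong convexity gives
\[
P(y_t)-\min P\leq\frac{\zeta^2}{2\lambda}=\frac{\lambda R^2}{8k^4},\qquad\|y_t-\bar x\|\leq\frac\zeta\lambda=\frac R{2k^2}.
\]
Lemma~\ref{lem:app} therefore applies with $F=f$, $t_0=1$ and $\varrho=R$. It yields $f(y_k)-f(x^*)\leq\varepsilon$. Moreover,
\[
\Delta_t\leq\max\{R/k^2,\,2\|c_t-\bar x\|\}\leq2\|y_t-c_t\|+R/k^2.
\]
The same lemma now gives $\sum_tt^2\Delta_t^2\leq8\cdot24R^2+2R^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under \textbf{(A1)} and \textbf{(A2)}, let $\mathcal L=\log(2+dk+\kappa)$. Algorithm 2 returns an $\varepsilon$-minimizer after $\cO(dk\mathcal L^2)$ Hessian calls and
\[
\cO\left(\left(dk+d^{3/4}\kappa^{1/4}k^{1/8}+d^{1/2}\kappa^{1/3}k^{-1/6}\right)\mathcal L^6\right)
\]
gradient and value calls.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:radii} gives $\Delta_t\leq14R$, so each iteration tries $\cO(\log2k)$ radii. For each radius, the ratio between the initial value of $E$ and the threshold in Step 1.2 is $48L_H^2\Delta^3/(\lambda\zeta)=\cO(\kappa^2)$. Hence each iteration contains $\cO(\mathcal L^2)$ cubic steps, full gradients and calls to Algorithm 1. This proves the bound on Hessian calls.

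In every call at iteration $t$ we have $r^2\leq E/\lambda$ and $r\leq3\Delta_t$. Therefore
\[
\chi\leq\chi_t:=(3L_H\Delta_t/\lambda)^{1/3}=\cO(\kappa^{1/3}).
\]
By H\"older's inequality and Lemma~\ref{lem:radii},
\[
\sum_{t=1}^k\Delta_t^{1/3}\leq\left(\sum_{t=1}^kt^2\Delta_t^2\right)^{1/6}\left(\sum_{t=1}^kt^{-2/5}\right)^{5/6}=\cO(R^{1/3}k^{1/2}).
\]
Since $L_HR/\lambda=12\kappa/k^2$, it follows that
\[
\sum_t\chi_t=\cO(\kappa^{1/3}k^{-1/6}),\qquad
\sum_t\chi_t^{3/4}\leq k^{1/4}\Big(\sum_t\chi_t\Big)^{3/4}=\cO(\kappa^{1/4}k^{1/8}).
\]
Summing \eqref{eq:stagecost} over all calls completes the proof.
\end{proof}

It remains to choose $k$.

\begin{corollary}\label{cor:cost}
Let $G$ and $H$ be the numbers of gradient and Hessian calls of Algorithm 2.
\begin{itemize}
\item[(a)] If $\nu\geq\sqrt d$ and $k=\lceil(\kappa^2\nu^{-6}d^{-3})^{1/7}\rceil$, then
\[
G+\nu H=\tO\left(\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7}\right).
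\]
\item[(b)] If $k=\lceil(\kappa/d^3)^{2/7}\rceil$, then
\[
G=\tO\left(d+d^{3/4}\kappa^{1/4}+d^{9/14}\kappa^{2/7}\right),\qquad H=\tO\left(d+d^{1/7}\kappa^{2/7}\right).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Put $Z=d^{1/2}\kappa^{1/3}k^{-1/6}$. The middle term in Theorem~\ref{thm:upper} equals $(d^{3/2}k)^{1/4}Z^{3/4}$. It is at most $\nu dk+Z$ when $\nu\geq\sqrt d$. In case (a),
\[
Z\leq\nu^{1/7}d^{4/7}\kappa^{2/7}\qquad\text{and}\qquad\nu dk\leq\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7}.
\]
In case (b), we have $Z\leq d^{9/14}\kappa^{2/7}$, $k^{1/8}\leq1+(\kappa/d^3)^{1/28}$ and $dk\leq d+d^{1/7}\kappa^{2/7}$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:5}

A deterministic method chooses each call, and its output, as an arbitrary function of the previous answers. We say that it has \emph{budget} $(V,G,H)$ if it makes at most $V$ value calls, $G$ gradient calls and $H$ Hessian calls on every admissible instance, in every dimension. We take $x_0=0$.

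The first construction modifies the cubic chain of \cite{ASS} by grouping its links into blocks. A gradient reveals at most one new link, and a Hessian reveals at most the rest of one block. As in \cite{WS}, different components act on orthogonal subspaces.

\begin{theorem}\label{thm:lower}
Suppose that a deterministic method with finite budget $(V,G,H)$ returns an $\varepsilon$-minimizer of every instance satisfying \textbf{(A1)} and \textbf{(A2)}. Then
\[
H\geq d\qquad\text{and}\qquad(G+H)^6H\geq\frac{d^4\kappa^2}{96^2\,5^7}.
\]
In particular, $G+\nu H=\Omega(\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7})$ for every $\nu\geq1$.
\end{theorem}
\begin{proof}
For an integer $K\geq1$, put $\beta=R/\sqrt{dK}$. For $z\in\R^K$, set $z_0=\beta$ and call the numbers $z_{t-1}-z_t$, $t=1,\dots,K$, the \emph{links} of $z$. We use components
\[
f_i(x)=\varphi(U_i^\top x),
\]
where the $dK$ columns of $U_1,\dots,U_d\in\R^{n\times K}$ are orthonormal. The function $\varphi$ will be convex and nonnegative, and it will vanish when all links do. Then $\min f=0$ is attained at $\beta$ times the sum of all the columns. This point has norm $R$.

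The columns are chosen while the method runs. A counter $p_i$, initially zero, records how many columns of $U_i$ have been fixed, in order. Each new column is taken orthogonal to the earlier columns and to all points queried so far, including the current one. When the method stops, the remaining columns are also taken orthogonal to its output. This is possible for $n=dK+V+G+H+1$.

At any queried point $x$, the vector $z=U_i^\top x$ thus satisfies $z_t=0$ for $t>p_i$, where $p_i$ is the counter before the call. A value call can therefore be answered without fixing a column.

\medskip
\noindent\textbf{Case I:} $H<d$. Take $K=G+1$ and $\varphi(z)=A\sum_t(z_{t-1}-z_t)^2$. Assumption \textbf{(A1)} holds for every $A>0$. A gradient call to $f_i$ is answered by fixing at most one more column of $U_i$. A Hessian call is answered by fixing all of them.

Some component $i$ receives no Hessian call, so its counter stays below $K$. At the output it has $z_K=0$, and its links sum to $\beta$. By the Cauchy--Schwarz inequality, $f\geq A\beta^2/(dK)$ there. Choosing $A$ large gives a contradiction.

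\medskip
\noindent\textbf{Case II:} $H\geq d$. Take
\[
m=\lfloor G/H\rfloor+1,\qquad k=\lceil4H/d\rceil,\qquad K=km.
\]
Split the links into consecutive blocks $w_1(z),\dots,w_k(z)\in\R^m$, and let
\[
\varphi(z)=\frac{L_H}{48}\sum_{j=1}^k\|w_j(z)\|^3.
\]
The Hessian of $w\mapsto\|w\|^3$ is $6$-Lipschitz \cite{Nes}. The same holds for a sum over disjoint blocks. The linear part of the map from $z$ to its links has norm at most $2$. Hence $\nabla^2\varphi$ is Lipschitz with constant $6\cdot2^3L_H/48=L_H$.

Suppose that $z_t=0$ for $t>p$. Then all links after link $p+1$ vanish. So $\nabla\varphi(z)$ is supported on the first $p+1$ coordinates. Since the Hessian of $\|w\|^3$ is zero at $w=0$, the matrix $\nabla^2\varphi(z)$ is supported on the first $p+m$ rows and columns. A gradient call therefore increases one counter by at most $1$, and a Hessian call increases one counter by at most $m$. At termination,
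\[
\sum_ip_i\leq G+mH\leq2mH\leq dK/2.
\]

At least half of the components thus have $z_K=0$ at the output. For each of them, H\"older's inequality gives
\[
\beta\leq\sqrt m\sum_j\|w_j(z)\|\leq\sqrt m\,k^{2/3}\Big(\sum_j\|w_j(z)\|^3\Big)^{1/3}.
\]
Using $k\leq5H/d$ and $m\leq(G+H)/H$, we conclude that
\[
\varepsilon\geq\frac{L_H\beta^3}{96\,m^{3/2}k^2}=\frac{L_HR^3}{96\,d^{3/2}k^{7/2}m^3}\geq\frac{L_HR^3d^2}{96\cdot5^{7/2}\,H^{1/2}(G+H)^3}.
\]
This is the second inequality. The last assertion follows from $G+\nu H\geq\nu d$ and $(G+\nu H)^7\geq\nu(G+H)^6H$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} matches Corollary~\ref{cor:cost}(a) up to logarithmic factors. A method that always uses full samples, applied to identical components, is a method for one function in which each derivative is paid for $d$ times. By the case $d=1$ of the theorem, its cost is $\Omega(\nu^{1/7}d\kappa^{2/7})$. At high accuracy, sub-sampling therefore saves a factor $d^{3/7}$, up to logarithms.
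\end{remark}

We finally show that no such saving is possible for general nonconvex components. The proof is that of \cite{EKZ}, with one change that makes the value calls uninformative.

We use the following facts from \cite[Lemmas 1--3]{CDHS}. There is a smooth function $q:\R^2\to\R$, with bounded derivatives of each order, such that $q(s,s')=0$ whenever $|s|\leq1/2$. With $z_0=1$, the function $\bar f(z)=\sum_{t=1}^Kq(z_{t-1},z_t)$ satisfies
\begin{equation}\label{eq:cdhs}
\bar f(0)-\inf\bar f\leq12K,\qquad\|\nabla\bar f(z)\|>1\quad\text{whenever }z_K=0.
\end{equation}

\begin{theorem}\label{thm:nonconvex}
Let $d\geq2$ and $p\in\{1,2\}$. Consider smooth components whose $p$th derivatives are $L_p$-Lipschitz, with $f(0)-\inf f\leq\Delta_f$. There is an absolute constant $c>0$ such that every deterministic method with finite budget $(V,G,H)$ that always returns a point with $\|\nabla f(x)\|\leq\varepsilon_g$ satisfies
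\[
G+H\geq\lfloor d/2\rfloor\left\lfloor c\,\Delta_fL_p^{1/p}\varepsilon_g^{-(p+1)/p}\right\rfloor.
\]
\end{theorem}
\begin{proof}
For numbers $\theta_{i,t}\in[-1,1]$ with $\sum_i\theta_{i,t}=0$, define
\[
\bar f_i(z)=\bar f(z)+\sum_{t=1}^K\theta_{i,t}\big(q(z_{t-1},z_t)-q(z_{t-1},0)\big).
\]
These functions average to $\bar f$. The terms with even $t$ involve disjoint pairs of variables, and so do those with odd $t$. Hence the $p$th derivative of $\bar f_i$ is Lipschitz with an absolute constant $C$.

Set $\sigma=(C\varepsilon_g/L_p)^{1/p}$ and $K=\lfloor\Delta_f/(12\sigma\varepsilon_g)\rfloor$. We may assume that $K\geq1$. For any $U\in\R^{n\times K}$ with orthonormal columns, the components $f_i(x)=\sigma\varepsilon_g\bar f_i(U^\top x/\sigma)$ are admissible.

Divide the run into rounds of $\lfloor d/2\rfloor$ derivative calls. Let $\mathcal G_t$ be the set of components differentiated in round $t$. At the end of that round, choose column $t$ of $U$ orthogonal to all earlier columns and queried points. Also set
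\[
\theta_{i,t}=-1\quad(i\in\mathcal G_t),\qquad\theta_{i,t}=\frac{|\mathcal G_t|}{d-|\mathcal G_t|}\quad(i\notin\mathcal G_t).
\]

During round $t$, every queried point has $z_t=\dots=z_K=0$. Near such a point, all terms with index greater than $t$ vanish identically. At the point itself, term $t$ has the value $q(z_{t-1},0)$ in every component. For $i\in\mathcal G_t$, term $t$ equals $q(z_{t-1},0)$ identically. Thus every answer in round $t$ depends only on choices made in earlier rounds.

If $G+H<\lfloor d/2\rfloor K$, the method stops before completing round $K$. Close the remaining rounds in the same way, taking their columns orthogonal to the output as well. The output then has $z_K=0$, and \eqref{eq:cdhs} gives $\|\nabla f(x)\|>\varepsilon_g$.
\end{proof}

Gradient descent for $p=1$, and cubic regularization \cite{NP} for $p=2$, attain this order with full samples.

\section{Conclusion}\label{sec:6}

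For convex components with Lipschitz Hessians, exact function values allow deterministic sub-sampling to save a polynomial factor in derivatives. When a Hessian costs $\nu\geq\sqrt d$ gradients, the optimal cost is $\nu d+\nu^{1/7}d^{4/7}\kappa^{2/7}$, up to logarithmic factors. For general nonconvex components, only a constant factor can be saved.

Two questions remain open. When $\nu=1$, the optimal exponent of $d$ in front of $\kappa^{2/7}$ lies between $4/7$ and $9/14$, and we have not determined it. We also do not know how few function evaluations suffice for the optimal derivative cost. Our constants were chosen to keep the proofs short, and the methods have not been tested numerically.

\begin{thebibliography}{99}
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. NeurIPS, 2025.
\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.
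\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
\bibitem{CLLZ} L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
\bibitem{DCJ} N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
\bibitem{DPJ} C. D\"unner, T. Parnell, M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. NeurIPS, 2017.
\bibitem{EKZ} N. Emmenegger, R. Kyng, A. N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. AISTATS, 2022.
\bibitem{GG} M. L. N. Gon\c calves, G. N. Grapiglia. Sub-sampled trust-region methods with deterministic worst-case complexity guarantees. arXiv:2507.17556, 2025.
\bibitem{Guler} O. G\"uler. New proximal point algorithms for convex minimization. SIAM J. Optim. 2, 1992.
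\bibitem{KG} D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{LMH} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.
\bibitem{Nes} Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. Math. Program. 112, 2008.
\bibitem{NP} Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108, 2006.
\bibitem{SZ} S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. J. Mach. Learn. Res. 14, 2013.
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
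\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem{ZCLZ} X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
\end{thebibliography}
\end{document}
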